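\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[boxruled,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{question}{Question}

\newcommand{\eps}{\epsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tx}{\tilde{x}}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\var}{Var}

\title{List Learning Conjunctions with Attribute Noise: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Cheraghchi, Grigorescu, Juba, Wimmer
and Xie (AISTATS 2021) that sparse conjunctions are efficiently list learnable
under unknown product attribute noise when the ground-truth distribution is
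pairwise independent. Our algorithm ranks the literals by their covariance with
the label and lists the short conjunctions of the top-ranked ones. Its analysis
consists of one covariance identity, one variance computation, and Hoeffding's
inequality. The independence test of the original algorithm is not needed, and
the sample complexity, running time and list size all improve.
\end{abstract}

\section{Introduction}

We consider PAC learning from examples whose labels are correct but whose
attributes have been flipped at random, a model due to Shackelford and
Volper~\cite{SV88}. Hypotheses are judged on clean inputs, which the learner
never sees. When every attribute has its own unknown noise rate, two very
different conjunctions can explain the same observations, and no amount of data
singles out an accurate hypothesis~\cite{Sloan88,GS95}.

Cheraghchi, Grigorescu, Juba, Wimmer and Xie~\cite{CGJWX} proposed asking
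instead for a short \emph{list} with an accurate member. Their main theorem is
that such a list can be found efficiently for sparse conjunctions, provided the
clean attributes are pairwise independent. Much of their proof analyzes a test
that examines all pairs of attributes for independence on the positive examples.
In this note we show that it suffices to look at one attribute at a time.

\subsection{The model: list learning with attribute noise}

A \emph{literal} is one of the $2n$ functions $x_i$, $1-x_i$ on $\{0,1\}^n$. A
\emph{$k$-conjunction} is an AND of at most $k$ literals, and we identify it with
its set of literals. The empty conjunction is the constant $\mathbf 1$.

An \emph{instance} is a triple $(D,c,\nu)$ consisting of a distribution $D$ on
$\{0,1\}^n$, a $k$-conjunction $c$, and noise rates
$0\le\nu_1,\dots,\nu_n<\frac12-\gamma$. An \emph{example} is a pair
\[
(\tx,y)=(x\oplus\rho,\;c(x)),
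\]
where $x\sim D$, each $\rho_i$ is a bit with mean $\nu_i$, and
$x,\rho_1,\dots,\rho_n$ are independent. The law of $(\tx,y)$ is the
\emph{observed distribution}. The learner is given $k,\eps,\delta,\gamma$ and
independent examples, but not $D$, $c$ or $\nu$.

\begin{definition}[List learning, after \cite{CGJWX}]
A list $\mathcal H$ of Boolean functions is an \emph{$\eps$-net} for an observed
distribution if, for every instance $(D,c,\nu)$ producing that distribution, some
$h\in\mathcal H$ has $\Pr_{x\sim D}[h(x)\ne c(x)]<\eps$. To \emph{list learn with
accuracy $1-\eps$} is to output an $\eps$-net.
\end{definition}

\subsection{Our results}

We reprove the main theorem of~\cite{CGJWX} (Section~3.2 of the arXiv version)
under the same hypotheses and with smaller bounds.

\begin{theorem}[Theorem~\ref{thm:main}, informal]
If $D$ is $k'$-wise independent for some $k'\ge2$, then $k$-conjunctions can be
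list learned with accuracy $1-\eps$ and confidence $1-\delta$ within the bounds
in the last column below.
\end{theorem}

\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|c|c}
 & Cheraghchi et al.~\cite{CGJWX} & This note\\ \hline
Number of examples $T$
 & $O\big(k^4\log n\log(1/\delta)/(\eps^9\gamma^4)\big)$
 & $O\big(k^2\log(n/\delta)/(\eps^4\gamma^2)\big)$\\
List size bound $L$
 & $O\big((32k^2/(\eps^5\gamma^2))^k\big)$
 & $O\big((k^2/(\eps^3\gamma^2))^k\big)$\\
Time & $O(n^2T+L)$ & $O(nT+L)$
\end{tabular}
\end{center}

Logarithms inside $O(\cdot)$ are taken to be at least $1$, and operations on
indices and counters have unit cost. The factor $\log n$ is explicit in the
algorithm of~\cite{CGJWX} and is absorbed by $\tilde O(\cdot)$ in their theorem.
Appendix~\ref{app:log} shows that it cannot be removed. The lower bounds
of~\cite{CGJWX} are separate results, which we do not revisit.

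\subsection{Further discussion of related work}

The only earlier proof of the theorem that we know of is the original one, and we
keep its outer plan: find a few candidate literals, enumerate their short
conjunctions, and use a union bound to discard target literals that are almost
always true. Our score is also a rescaling of the \emph{label sensitivity}
of~\cite{CGJWX}, by the variance of the label.

The tools we use are standard. Keeping the features most correlated with the
response is the \emph{sure independence screening} of Fan and Lv~\cite{FL08}. Fan
and Song~\cite[Section~5]{FS10} control the number of selected features by
bounding a sum of squared marginal coefficients. Our Lemma~\ref{lem:bessel} is a
bound of this kind, namely a case of Bessel's inequality. The same orthogonality
argument bounds the list size of the Hadamard code and underlies statistical
query lower bounds~\cite{BFJKMR94}. The damping of correlations by attribute noise
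is used by Bshouty, Jackson and Tamon~\cite{BJT03}, and by Arpe and
Reischuk~\cite{AR06}, who locate the relevant variables of juntas from noisy
Fourier coefficients when the attributes are fully independent. Our contribution
is the observation that these tools are enough for the theorem of~\cite{CGJWX}.

\subsection{Highlights of techniques}

\paragraph{The original argument.}
To show that there are few candidates, Cheraghchi et al.\ apply Chebyshev's
inequality to the sum of the candidate bits twice, once over all examples and once
over the positive ones, and compare the two tails. Conditioning on the label can
destroy pairwise independence, so their algorithm first restores it approximately
by testing all pairs of bits. They must then show that the test spares the target
bits, and carry its estimation errors into the conditional variance.

\paragraph{Our argument.}
We never condition on the label. The observed bits are uncorrelated, so the
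amounts of the label's variance that they explain add up, and the total cannot
exceed that variance. Hence only a few literals have large covariance with the
label, \emph{before any filtering}. This replaces the test, its analysis and both
tail bounds. What remains is to see that a target literal of small covariance is
almost always true, and this follows from an exact formula.

\subsection{Open problems}

Our proof needs some control of the correlations between attributes (see
Remark~\ref{rem:spectral}), so it does not answer the first question
of~\cite{CGJWX}.

\begin{question}
Can sparse conjunctions be list learned efficiently with no assumption on $D$?
\end{question}

\section{Upper Bound}

\subsection{Definitions and a basic fact}

\begin{definition}
Let $p=\Pr[y=1]$. The \emph{score} of a literal $\ell$ is
$s(\ell)=\cov(\ell(\tx),y)$.
\end{definition}

Both quantities depend only on the observed distribution. If $(\tx,y)$ and
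$(\tx',y')$ are independent examples, then
\begin{equation}\label{eq:W}
W_\ell=\tfrac12\big(\ell(\tx)-\ell(\tx')\big)(y-y')
\end{equation}
lies in $[-\frac12,\frac12]$, and expanding the product gives
$\E[W_\ell]=s(\ell)$. The only outside result we use is the following.

\begin{fact}[Hoeffding~\cite{Hoeffding63}]\label{fact:hoeffding}
The average of $M$ independent copies of a random variable with values in an
interval of length $1$ differs from its mean by $\eta>0$ or more with probability
at most $2e^{-2M\eta^2}$.
\end{fact}

\subsection{Main theorem on learning conjunctions under pairwise independence}

A $k'$-wise independent distribution with $k'\ge2$ is pairwise independent, so we
state the theorem for that case. The marginals of $D$ are arbitrary.

\begin{theorem}\label{thm:main}
Let $k\ge1$ be an integer, $0<\eps,\delta<1$ and $0<\gamma\le\frac12$. On any
instance in which $D$ is pairwise independent, Algorithm~\ref{alg:main} outputs an
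$\eps$-net with probability at least $1-\delta$. It uses
$O(k^2\log(n/\delta)/(\eps^4\gamma^2))$ examples, outputs
$O((k^2/(\eps^3\gamma^2))^k)$ hypotheses, and runs in time
\[
O\left(\frac{nk^2\log(n/\delta)}{\eps^4\gamma^2}
+\Big(\frac{k^2}{\eps^3\gamma^2}\Big)^{k}\right).
\]
\end{theorem}

The parameters of the algorithm are
\[
m=\left\lceil\frac{k^2}{2\eps^3\gamma^2}\right\rceil,\qquad
\eta=\frac{\eps^2\gamma}{2k},\qquad
M=\left\lceil\frac{\ln(4n/\delta)}{2\eta^2}\right\rceil .
\]

\begin{algorithm}[ht]
\caption{Rank-and-Enumerate$(k,\eps,\delta,\gamma)$}\label{alg:main}
Draw $M$ pairs of examples, and for each literal $\ell$ let $\hat s(\ell)$ be the
average of~\eqref{eq:W} over the pairs\;
Let $S$ be the $m$ literals with the largest $\hat s$, breaking ties arbitrarily
(all literals if $2n\le m$)\;
Output $\mathbf 0$ and every conjunction of at most $k$ literals from $S$\;
\end{algorithm}

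\subsection{Proof of the theorem}

\subsubsection{Scores of the target literals}

\begin{lemma}\label{lem:target}
Every literal $\ell\in c$ satisfies $s(\ell)\ge 2\gamma p\,\Pr_D[\ell(x)=0]$.
\end{lemma}

\begin{proof}
If $\ell$ reads the $i$th bit, then
$\E[\ell(\tx)\mid x]=\nu_i+(1-2\nu_i)\ell(x)$. The label is a function of $x$, and
$\ell(x)y=y$ because $\ell\in c$. Therefore
\[
s(\ell)=(1-2\nu_i)\cov(\ell(x),y)
=(1-2\nu_i)\big(p-p\,\E[\ell(x)]\big)
=(1-2\nu_i)\,p\,\Pr_D[\ell(x)=0],
\]
and $1-2\nu_i\ge2\gamma$.
\end{proof}

\subsubsection{Bounding the squared scores}

\begin{lemma}\label{lem:bessel}
If $D$ is pairwise independent, then $\sum_\ell s(\ell)^2\le p/2$, where the sum
is over all $2n$ literals.
\end{lemma}

\begin{proof}
Write $s_i=\cov(\tx_i,y)$. The two literals on bit $i$ have scores $\pm s_i$, so we
must show that $A=\sum_i s_i^2$ is at most $p/4$. Let $Z=\sum_i s_i\tx_i$, so that
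$\cov(Z,y)=A$. For $i\ne j$ the pairs $(x_i,\rho_i)$ and $(x_j,\rho_j)$ are
independent, and hence so are $\tx_i$ and $\tx_j$. Thus
$\var(Z)=\sum_i s_i^2\var(\tx_i)\le A/4$, and
\[
0\le\var(y-4Z)=\var(y)-8A+16\var(Z)\le p-4A.\qedhere
\]
\end{proof}

\subsubsection{Putting everything together}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Fact~\ref{fact:hoeffding} and a union bound, with probability at least
$1-4ne^{-2M\eta^2}\ge1-\delta$ every literal satisfies
$|\hat s(\ell)-s(\ell)|<\eta$. Assume that this holds. Both this event and the
conclusion of Lemma~\ref{lem:bessel} depend on the instance only through the
observed distribution, so let $(D,c,\nu)$ be any instance producing it.

If $p<\eps$, then $\mathbf 0$ has error less than $\eps$. Suppose that $p\ge\eps$.
We show that the conjunction $h=c\cap S$, which is in the list, has error less than
$\eps$.

Let $\ell\in c\setminus S$. Since a literal was left out, $|S|=m$, and by
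Lemma~\ref{lem:bessel} some $\ell'\in S$ has $s(\ell')\le\sqrt{p/(2m)}$. The
ranking gives $\hat s(\ell)\le\hat s(\ell')$, so
\[
s(\ell)<s(\ell')+2\eta
\le\frac{\eps\gamma}{k}\sqrt{p\eps}+\frac{\eps\gamma}{k}\,\eps
\le 2\gamma p\cdot\frac{\eps}{k}.
\]
By Lemma~\ref{lem:target}, $\Pr_D[\ell(x)=0]<\eps/k$. Now $h(x)\ne c(x)$ only if
one of the at most $k$ literals of $c\setminus S$ is false at $x$. Hence
$\Pr_D[h(x)\ne c(x)]<\eps$.

The algorithm draws $2M$ examples. Computing and sorting the estimates takes time
$O(nM+n\log n)=O(nM)$. The length of the list and the time to write it are both
$O\big(\sum_{j\le k}(j+1)\binom mj\big)=O(m^k)$, because $\binom mj\le m^k/j!$ for
$j\le k$. Since $m\le k^2/(\eps^3\gamma^2)$, the stated bounds follow.
\end{proof}

\begin{remark}\label{rem:spectral}
Pairwise independence was used only to bound $\var(Z)$. Suppose instead, in the
spirit of~\cite{FS10}, that all eigenvalues of the covariance matrix of $\tx$ are
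at most $\lambda/4$, for a known $\lambda\ge1$. Then $\var(Z)\le\lambda A/4$, and
$\var(y-4Z/\lambda)\ge0$ gives $A\le\lambda p/4$. The algorithm is therefore still
correct, with the same number of examples, if we take
$m=\lceil\lambda k^2/(2\eps^3\gamma^2)\rceil$.
\end{remark}

\appendix
\section*{Appendix}
\section{The factor $\log n$ in the sample complexity}\label{app:log}

This standard counting argument is not part of the proof of
Theorem~\ref{thm:main}. It shows that the sample bound of~\cite{CGJWX} must be read
as including a factor $\log n$.

Let $D$ be uniform, let there be no noise, and take $k=3$, $\eps=\frac1{16}$,
$\gamma=\frac14$ and $\delta=\frac12$. Any two of the $\binom n3$ monotone
conjunctions of exactly three variables disagree with probability at least
$\frac18$, so no hypothesis has error less than $\eps$ for two of them.

Consider a learner that uses $T$ examples and outputs at most $L$ hypotheses. Fix
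its coins and the attributes of its examples, whose distribution does not depend on
the target. The labels can then lead to at most $2^T$ lists, so the learner succeeds
on at most $2^TL$ targets. Averaging over what we fixed gives
$2^TL\ge\frac12\binom n3$. A learner that writes its list in time $\tilde O(n^2)$
has $L=\tilde O(n^2)$, and therefore $T\ge(1-o(1))\log_2 n$.

\end{document}
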